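# A NOTE ON THE BAD STARTING POINTS OF WEISZFELD'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

Weiszfeld's algorithm finds the minimum of a weighted sum of distances from $m$ non-collinear points, provided that no iterate falls on one of them. Earlier work has asked whether the starting points from which it fails are denumerable. This note shows that, as a rule, they are finite in number. For every non-collinear set of points and all weights outside a closed null set, the unmodified algorithm converges to the minimum from all but finitely many starting points in the affine hull. For these weights, every failure occurs within a number of steps that does not depend on the start. The same holds for almost all positions of $m>n$ points in $n$-space, $n\ge2$, when the weights are fixed and cannot be split into two groups of equal sum. An example shows that exceptional weights do exist.

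## 1. Introduction

Let $A_1,\dots,A_m$ be distinct, non-collinear points of $E^n$, the *vertices*, carrying positive *weights* $w_1,\dots,w_m$. Write $d_i(P)=|P-A_i|$.

**1.1. General Fermat Problem:** Locate the point $M$ at which $f(P)=\sum_i w_id_i(P)$ is least.

The classical method is the iteration $P_{r+1}=T(P_r)$ of Weiszfeld [12]. Kuhn [10] proved that $P_r\to M$ if no $P_r$ is a vertex. Call $P_0$ *bad* if $P_r$ does not tend to $M$. Kuhn also asserted that the bad points are denumerable. Chandrasekaran and Tamir [7] refuted this, and conjectured that it is true within the affine hull $H$ of the vertices. Brimberg [3] offered a proof of the conjecture, Cánovas, Cañavate and Marín [6] found counterexamples to his argument, and Brimberg [4] revised it. Others avoid the difficulty by changing the algorithm or choosing a special start (see [11] and the survey [1]).

The object of this note is to replace "denumerable" by "finite", and Kuhn's hypothesis on all the iterates by a test of a single one. We prove the following two assertions.

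- All but finitely many $P_0\in H$ give $P_r\to M$.
- There is an integer $K$, depending only on the vertices and weights, such that $P_r\to M$ for every $P_0\in E^n$ unless $P_K$ is a non-optimal vertex.

They hold for *every* non-collinear set of vertices, if the weights avoid a closed null set (4.2). They also hold for every set of weights with all sums $\sum_i\pm w_i$ nonzero, if $m>n\ge2$ and the vertices avoid a closed null set (4.4). The second result includes the unweighted problem for odd $m$; it says nothing about the unweighted problem for even $m$. Some problems must be excepted, and $K$ cannot be bounded in terms of the vertices alone (4.5).

The task is to exclude orbits that issue from one vertex and land on another. This is a statement of Kupka–Smale type, but the usual local perturbations are not available, because $T$ has only finitely many parameters. We continue such an orbit to complex parameters at which it cannot exist. Buzzard, Hruska and Ilyashenko [5] used continuation of heteroclinic orbits in this way for polynomial automorphisms. Here the complex map is many-valued, and the continuation needs a separate argument (3.3). The device of regarding distances as meromorphic functions on a compact Riemann surface also appears in the work of Enciso and Peralta-Salas [8] on electrostatic equilibria.

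## 2. The algorithm

For $P$ not a vertex, and for $k=1,\dots,m$, put

$$T(P)=\sum_i\frac{w_i}{d_i(P)}A_i\Big/\sum_i\frac{w_i}{d_i(P)},\qquad R_k=\sum_{i\ne k}\frac{w_i}{d_i(A_k)}(A_i-A_k),$$

and let $T(A_k)=A_k$. Clearing denominators shows that $T$ is jointly continuous in $P$, the vertices and the weights. Its values lie in the convex hull of the vertices. We take the following from [10, 2.1, 2.3, 3.1, 3.4].

**2.1.** *$A_k=M$ if and only if $|R_k|\le w_k$. The fixed points of $T$ are $M$ and the vertices, and $f(T(P))<f(P)$ at all other points. If no $P_r$ is a vertex, then $P_r\to M$.*

Call the problem *spanning* if $H=E^n$, where $n\ge 2$. Since $P_1\in H$, it is enough to study such problems. Below, $A\cdot B$ is the inner product, extended bilinearly to complex vectors, $A^2=A\cdot A$, and $|A|$ is the Hermitian length.

The next fact gives the denumerability asserted in [3, 4]. We include a proof so as not to depend on those papers.

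**2.2.** *In a spanning problem, $T^{-1}(Q)$ is finite for every $Q$.*

*Proof.* Take $Q=0$. We may assume that $0$ is interior to the convex hull of the vertices, since otherwise it is not the image of any non-vertex. For $\epsilon\ge0$ consider

$$G_\epsilon(y)=\sum_iw_i\,(1+\epsilon A_i^2-2A_i\cdot y)^{1/2}$$

on the compact polytope where the radicands are nonnegative. The point $0$ is interior to this polytope, and the Hessian is negative definite in the interior. From any boundary point, the slope toward $0$ is $+\infty$. Hence $G_\epsilon$ has exactly one critical point $y(\epsilon)$. By the implicit function theorem, $y$ is analytic on $[0,\infty)$.

If $P\neq0$ is not a vertex and $T(P)=0$, put $\epsilon=1/P^2$. The radicands at $\epsilon P$ are $\epsilon d_i(P)^2$, so $\epsilon P=y(\epsilon)$ and $y(\epsilon)^2=\epsilon$. The solutions of the last equation form a semialgebraic set. If this set were infinite, it would contain an interval, and the equation would hold for all $\epsilon\ge 0$. Then $y(0)=0$ and $\epsilon=y(\epsilon)^2=O(\epsilon^2)$ as $\epsilon\to0$, which is absurd. ∎

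To count the bad points we run the algorithm backward. A *chain* is a finite or infinite sequence $Q_0,Q_1,\dots$ in which $Q_0$ is a non-optimal vertex, no later term is a vertex, and $T(Q_{p+1})=Q_p$. The chain $Q_0,\dots,Q_N$ has *length* $N$. By 2.1, the bad points are exactly the terms of chains.

**2.3.** *In a spanning problem, either there are finitely many chains or there is an infinite chain. An infinite chain with $Q_0=A_k$ converges to a non-optimal vertex $A_j\ne A_k$.*

*Proof.* The first statement follows from 2.2 and König's lemma. An infinite chain lies in the convex hull of the vertices, and $f(Q_p)$ increases strictly to a limit. Each limit point $Q$ therefore satisfies $f(T(Q))=f(Q)>f(A_k)$. By 2.1, it is a non-optimal vertex other than $A_k$. Since all limit points are fixed by $T$, we have $Q_{p+1}-Q_p=Q_{p+1}-T(Q_{p+1})\to0$. Since they are also finite in number, there is only one. ∎

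We call such an infinite chain a *connection from $j$ to $k$*. A spanning problem is *regular* if it has no connection and $|R_k|\ne w_k$ for all $k$.

**2.4.** *A regular problem remains regular under small changes of its vertices and weights.*

*Proof.* Choose $N\ge1$ so that the problem has no chain of length $N$. Suppose that it is the limit of problems having chains of length $N+1$. The terms $Q_0,\dots,Q_N$ are bounded. Passing to a subsequence, we may assume that they converge and that $Q_0=A_k$ with $k$ fixed. In the limit $|R_k|\ge w_k$, and hence $|R_k|>w_k$.

The limits do not form a chain, so one of the limiting points $Q_1,\dots,Q_N$ is a vertex. As vertices are fixed by $T$, this forces $Q_1\to A_k$. But $T(Q_1)=A_k$ means

$$\sum_{i\ne k}\frac{w_i}{d_i(Q_1)}(A_i-A_k)=0,$$

which gives $R_k=0$ in the limit, a contradiction. Thus nearby problems have no connection. The remaining conditions are plainly open. ∎

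## 3. Continuation of connections

We shall need the algorithm for complex data, with arbitrary signs for the distances. A *step* from $x$ to $x'$ is a choice of nonzero numbers $d_i$ such that

$$d_i^2=(x-A_i)^2,\qquad \sum_i\frac{w_i}{d_i}\ne0,\qquad x'=\sum_i\frac{w_i}{d_i}A_i\Big/\sum_i\frac{w_i}{d_i}.$$

A *path* is a finite succession of steps. These definitions make sense over any field containing the data.

Fix $j\ne k$, put $A_j=0$, and let $w_j$ be a positive constant. Let the other vertices and weights be real polynomials in a parameter $s$. Let $\Omega$ be a connected open subset of the Riemann sphere. We assume the following on a neighborhood of $\overline\Omega$.

(i) For $i\ne j$, $A_i$ is holomorphic and $A_i^2$ has a holomorphic square root $r_i$ without zeros.

(ii) With $R_j=\sum_{i\ne j}w_iA_i/r_i$, there is a holomorphic function $\mu$ such that $\mu^2R_j^2=w_j^2$, $|\mu|<1$, and every $\mu w_i$ is holomorphic.

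A real $s\in\Omega$ is *proper* if the data at $s$ form a spanning problem and $\mu(s)$ and all $r_i(s)$ are positive.

We first show that the chains tending to $A_j$ end up on a single curve. The proof is the usual construction of an unstable manifold in a space of sequences.

**3.1.** *There are constants $\rho,B>0$ and $0<\kappa<1$, and maps $\gamma_s(t)\in\mathbf C^n$ and $\varphi_s(t)\in\mathbf C$, holomorphic for $s\in\Omega$ and $|t|<\rho$, such that*

$$|\gamma_s(t)|\le B|t|,\qquad|\varphi_s(t)|\le\kappa(s)|t|,\qquad\text{where }\kappa(s)=\min\{\kappa,2|\mu(s)|\}.$$

*For proper $s$ they have two further properties.*

(a) *If $0<t<\rho$, then $\gamma_s(t)$ is a real non-vertex of length $t$, $\varphi_s(t)>0$, and $T(\gamma_s(\varphi_s(t)))=\gamma_s(t)$.*

(b) *Every chain tending to $A_j$ satisfies $Q_p=\gamma_s(|Q_p|)$ for all large $p$.*

*Proof.* For $x$ near $0$ and $i\ne j$, let $d_i(x)$ be the square root of $(x-A_i)^2$ near $r_i$. Put

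$$g(x)=\frac{\mu}{w_j}\sum_{i\ne j}\frac{w_iA_i}{d_i(x)},\qquad h(x)=\frac{\mu}{w_j}\sum_{i\ne j}\frac{w_i}{d_i(x)}.$$

Since $g(0)^2=1$, the function $g(x)^2$ has a square root $q(x)$ near $1$. For proper $s$ and small real $x\ne0$,

$$T(x)=\frac{|x|\,g(x)}{\mu+|x|\,h(x)}.$$

Hence, for small real nonzero $x$ and $x'$, the equation $x'=T(x)$ is equivalent to $(x',|x|)=\Phi_s(x,|x'|)$, where

$$\Phi_s(x,\delta)=\left(\frac{\delta\,g(x)}{q(x)},\ \frac{\mu\,\delta}{q(x)-\delta h(x)}\right).$$

The map $\Phi_s$ fixes the origin, and its derivative there is $(x,\delta)\mapsto(\delta g(0),\mu\delta)$. Choose $\kappa<1$ and $B$ so that $|\mu|<\kappa$ and $|g(0)|<\kappa B$ on $\overline\Omega$. Use the norm $\max\{|x|/B,|\delta|\}$. On a closed ball of small radius $\rho$, and for all $s\in\overline\Omega$, the map $\Phi_s$ is then $\kappa$-Lipschitz, and

$$|g/q|\le B,\qquad |q-\delta h-1|\le\tfrac12,\qquad|\mu/(q-\delta h)|\le\kappa .$$

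By the contraction principle in the supremum norm, the system

$$\delta_0=t,\qquad (x_p,\delta_{p+1})=\Phi_s(x_{p+1},\delta_p)\quad(p\ge0)$$

has a unique solution with $|x_p|\le B\rho$ and $|\delta_p|\le\rho$. It is holomorphic in $(s,t)$, being a uniform limit of successive approximations, and it is real for proper $s$ and real $t$.

Set $\gamma_s(t)=x_0$ and $\varphi_s(t)=\delta_1$. The stated bounds are immediate. Uniqueness gives $x_1=\gamma_s(\delta_1)$, and $(g/q)^2=1$ gives $x_p^2=\delta_p^2$. Together with the equivalence above, these prove (a). A sufficiently late tail of a chain tending to $A_j$, with the lengths of its terms, solves the system. This proves (b). ∎

For the rest of this section, assume in addition:

(iii) For uncountably many proper $s$ there is a connection from $j$ to $k$.

Let $Z_p$ be the set of real pairs $(s,Q)$ such that the data at $s$ form a spanning problem and $Q$ is the term $Q_p$ of a chain with $Q_0=A_k$. This set is semialgebraic, and its fibers over $s$ are finite by 2.2. Apart from finitely many points, it is therefore a finite union of graphs of analytic algebraic functions on open intervals (see [2]).

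By 3.1(b), there are an $N_0\ge1$ and one such function $x_{N_0}(s)$, with graph in $Z_{N_0}$, for which

$$x_{N_0}(s)=\gamma_s(|x_{N_0}(s)|)$$

at uncountably many proper $s$. Choose one of these values, $s_0$, that is a limit of others. By analyticity, the equation holds on an interval about $s_0$.

Define $x_p(s)$ for $p<N_0$ by applying $T$, and for $p>N_0$ by 3.1(a). We obtain an infinite chain with $x_0=A_k$, depending analytically on $s$. Each $x_p$ is algebraic, because its graph lies in $Z_p$. Writing $\delta_N=d_j(x_N)$, we have

$$x_N=\gamma_s(\delta_N),\qquad\delta_{N+1}=\varphi_s(\delta_N)\qquad(N\ge N_0).\tag{1}$$

The germs at $s_0$ of the coordinates of $x_p$ and of the distances $d_i(x_p)$, for $1\le p\le N$, generate a finite extension of $\mathbf C(s)$. Let $C_N$ be its compact Riemann surface, with the base point that represents these germs. The sequence $x_N,\dots,x_0$ is a path over the field of meromorphic functions on $C_N$. Hence its values form a complex path at all but finitely many points of $C_N$.

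For $N\ge N_0$, let $V_N$ be the component containing the base point of the open set

$$\{z\in C_N:\ s(z)\in\Omega,\ |\delta_N(z)|<\rho\}.$$

**3.2.** *On $V_N$ we have $x_N=\gamma_s(\delta_N)$. Over each point of $V_N$ lies a point of $V_{N+1}$ at which $\delta_{N+1}=\varphi_s(\delta_N)$.*

*Proof.* The first statement follows from (1) and the identity theorem. Let $\pi:C_{N+1}\to C_N$ be the natural branched covering, and let $V'$ be the component of $\pi^{-1}(V_N)$ containing the base point. The map $\pi:V'\to V_N$ is open and proper, hence onto. The second equation of (1) holds throughout $V'$, and so $V'\subset V_{N+1}$. ∎

One might fear that the connection is lost as $s$ moves, by requiring more and more steps. The next result shows that this cannot happen on an open set. The reason is that every branch of $T$ fixes $A_j$.

**3.3.** *The open set $U=\bigcup_Ns(V_N)$ is dense in $\Omega$. If $\infty\in\Omega$ and $\mu(\infty)=0$, then $\infty\in U$.*

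*Proof.* Let $\Omega'=\Omega\setminus\{\infty\}$, which is connected. First let $s$ range over a relatively compact open subset of $\Omega'$. Any step can be written

$$x'=d_j\sum_{i\ne j}\frac{w_iA_i}{d_i}\Big/\Big(w_j+d_j\sum_{i\ne j}\frac{w_i}{d_i}\Big),\qquad|d_j|\le|x|.$$

Hence there are constants $\Lambda>1$ and $0<\eta<\inf|A_k|$ such that $|x|\le\eta$ implies $|x'|\le\Lambda|x|$, whatever the signs of the $d_i$. A path of $N$ steps from $x$ to $A_k$ therefore requires $|x|\ge\eta\Lambda^{-N}$. By 3.1, 3.2 and continuity,

$$|\delta_N|\ge\eta\Lambda^{-N}/B\tag{2}$$

at every point of $V_N$ over this subset.

On the part of $C_N$ over $\Omega'$, let $\psi_N=\log(\rho/|\delta_N|)$ on $V_N$ and $\psi_N=0$ elsewhere. By (2), $\psi_N$ is harmonic on $V_N$, and it is positive there. At boundary points of $V_N$ over $\Omega$ we have $|\delta_N|=\rho$. Thus $\psi_N$ is continuous and subharmonic.

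Let $u_N(s)$ be the maximum of $\psi_N$ on the fiber over $s$. This function is continuous. It is subharmonic off the finitely many branch values, and hence on all of $\Omega'$. Put

$$u=\sup_{N\ge N_0}u_N/N .$$

Then $u$ is measurable, and it is locally bounded by (2). Its value at the center of a closed disc in $\Omega'$ is at most its mean over the disc. Clearly $u=0$ off $U$. If $s\in s(V_N)$, repeated use of 3.2 gives $u_{N+p}(s)\ge p\log(1/\kappa(s))$. Hence

$$u(s)\ge\log(1/\kappa(s))\ge\log(1/\kappa)>0\qquad(s\in U\cap\Omega').\tag{3}$$

A standard argument of potential theory now applies. Suppose that $U$ is not dense. Since $\Omega'$ is connected, the open set $\Omega'\setminus\overline U$ has a boundary point in $\Omega'$. Take a point of this set close to that boundary point, and the largest open disc $\Delta$ about it that misses $\overline U$. The boundary of $\Delta$ contains a point $b\in\overline U\cap\Omega'$.

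Let $\lambda(\epsilon)$ be the supremum of $u$ on $|s-b|<\epsilon$, and let $\lambda=\lim_{\epsilon\to0}\lambda(\epsilon)$. By (3) and local boundedness, $0<\lambda<\infty$. Fix a small $\epsilon$. For all $s$ close enough to $b$, at least one third of the disc of radius $\epsilon$ about $s$ lies in $\Delta$, where $u=0$. Hence $u(s)\le\frac23\lambda(2\epsilon)$ for these $s$, and so $\lambda\le\frac23\lambda(2\epsilon)$. Letting $\epsilon\to0$ gives a contradiction. Thus $U$ is dense.

Finally, suppose that $\infty\in\Omega\setminus U$ and $\mu(\infty)=0$. No $V_N$ has a point over $\infty$, so the same construction makes each $u_N$ continuous and subharmonic on all of $\Omega$. By (2), the functions $u_N/N$ are uniformly bounded on a large circle. By the maximum principle, the same bound holds outside that circle. Thus $u$ is bounded near $\infty$. This contradicts (3), since $U$ is dense and $\kappa(s)\to0$ as $s\to\infty$. ∎

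## 4. Statement and proof of convergence

It remains to find parameters at which no connection can exist, even a complex one. The first choice is to make $w_k$ infinite.

**4.1.** *Let the vertices be real and non-collinear, and let $F$ be the field generated by their coordinates. Let the weights $w_l$, $l\ne k$, be real numbers algebraically independent over $F$. In the field $\mathbf C((\zeta))$ of Laurent series, put $w_k=\zeta^{-a}$ with $a\ge1$. Then no path over this field leads from a point $A_j+O(\zeta)$, $j\ne k$, to $A_k$.*

*Proof.* For this proof, move the origin to $A_k$. Give $F(w_l:l\ne k)$ a monomial valuation $v_0$ that is trivial on $F$ and for which the $v_0(w_l)$ are linearly independent over $\mathbf Q$. A valuation extends to every larger field [9, §3.1], so we may extend $v_0$ to $\mathbf C$. For a Laurent series with leading term $c\zeta^b$, put $v=(b,v_0(c))$, ordered lexicographically. Then $v$ is a valuation, and we regard its values as lying in an ordered $\mathbf Q$-vector space. Write $y\equiv y'$ if $v(y-y')>0$, coordinatewise for vectors.

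The elements $\omega_l=v(w_l/w_k)=(a,v_0(w_l))$, $l\ne k$, are linearly independent over $\mathbf Q$. Let $S_l$ be the set of all sums

$$\sum_{p=0}^N\left(-\tfrac12\right)^p\omega_{l_p}\qquad(N\ge0,\ \ l_0=l,\ \text{ all }l_p\ne k),$$

and let $S=\bigcup_{l\ne k} S_l$. We use three facts.

(α) Every element of $S$ is positive, since its first component is at least $a/2$.

(β) If $\sigma\in S$, then $\omega_l-\sigma/2\in S_l$.

(γ) The coefficient of $\omega_l$ exceeds $\frac13$ in every element of $S_l$. In every element of $S_p$, $p\ne l$, it lies strictly between $-\frac23$ and $\frac13$. In particular, the sets $S_l$ are disjoint.

For (γ), sum the odd and the positive even powers of $-\frac12$ separately.

Given a step from $x$ to $x'$, put

$$\theta_l=\frac{w_ld_k}{w_kd_l}\quad(l\ne k),\qquad D=1+\sum_{l\ne k}\theta_l,\qquad\text{so that}\quad x'=\frac1D\sum_{l\ne k}\theta_lA_l.$$

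Say that the step is of *type 1* if, for some $i\ne k$, we have $v(\theta_l)\in S_l$ for all $l\ne i,k$. Say that it is of *type 2* if all $v(\theta_l)$ are positive and, for some $i\ne k$, those with $l\ne i,k$ are distinct.

In either type the values $v(\theta_l)$, $l\ne i,k$, are positive and distinct. By non-collinearity, some $\nu\in F^n$ is orthogonal to $A_i$ but not to every vertex. Then $D\,\nu\cdot x'$ is a nonempty sum of nonzero terms with distinct values, and so $x'\ne0=A_k$.

A step from $A_j+O(\zeta)$ is of type 1 with $i=j$, because $v(d_l)=0$ for $l\ne j$. It therefore suffices to show that a step of either type can be followed only by a step of one of the two types. Let $d_l'$ and $\theta_l'$ belong to the following step, so that

$$v(\theta_l')=\omega_l+v(d_k')-v(d_l').\tag{4}$$

Suppose first that $v(D)>0$. Then $\theta_i\equiv-1$ and $Dx'\equiv-A_i$. Hence $(Dd_l')^2\equiv A_i^2\ne0$ for every $l$. Thus $v(\theta_l')=\omega_l$ for all $l\ne k$, and the following step is of type 1.

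Now suppose that $v(D)\le0$. Then $\tau=\theta_i/D$ satisfies $v(\tau)\ge0$, and $x'\equiv\tau A_i$. All $v(d_l')$ are nonnegative. Let

$$I=\{l:v(d_l')>0\}=\{l:(\tau A_i-A_l)^2\equiv0\}\subset\{1,\dots,m\}.$$

If $I$ has at most one element, (4) shows that the following step is of type 2 when $I=\{k\}$ and of type 1 otherwise.

Assume, then, that $|I|\ge2$. The element $\tau$ is not congruent to any $\tau_0\in F$, for otherwise, $F$ being real, $l\in I$ would imply $A_l=\tau_0A_i$. In particular $\tau\not\equiv0$ and $\tau\not\equiv1$. So the given step is of type 1, and $v(D)=0$.

For distinct $l,l'\in I$, subtraction gives

$$2\tau A_i\cdot(A_{l'}-A_l)\equiv A_{l'}^2-A_l^2 .$$

As $\tau$ is congruent to no element of $F$, we conclude that $A_i\cdot(A_{l'}-A_l)=0$ and $A_l^2=A_{l'}^2$. Hence $k\notin I$, and

$$d_l'^{\,2}-d_{l'}'^{\,2}=\frac2D\sum_{p\ne i,k}\theta_p\,(A_{l'}-A_l)\cdot A_p .$$

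The product $(A_{l'}-A_l)\cdot A_p$ vanishes for $p=i,k$, but it cannot vanish for both $p=l$ and $p=l'$. So the sum has a nonzero term, and (γ) gives

$$v(d_l'^{\,2}-d_{l'}'^{\,2})\in S.\tag{5}$$

Let $\xi$ be the largest of the $v(d_l')$, and let $J\subset I$ be the set of indices at which it is attained. For $l\in I\setminus J$, taking $l'\in J$ in (5) gives $2v(d_l')\in S$. Thus, by (4) and (β), $v(\theta_l')\in S_l$ for every $l\notin J\cup\{k\}$. If $|J|=1$, the following step is of type 1.

If $|J|\ge2$, apply (5) to two elements of $J$. It gives $2\xi\le\sigma$ for some $\sigma\in S$. Hence, for $l\in J$,

$$v(\theta_l')=\omega_l-\xi\ge\omega_l-\sigma/2>0.$$

These values are distinct from one another. At most one of them belongs to a set $S_p$ with $p\notin J$. Indeed, for distinct $l,l'\in J$, the coefficients of $\omega_l$ in $\omega_l-\xi$ and $\omega_{l'}-\xi$ differ by $1$, so they cannot both lie in $(-\frac23,\frac13)$. Thus the following step is of type 2. ∎

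**4.2. Convergence Theorem:** *Let $A_1,\dots,A_m$ be any distinct non-collinear points of $E^n$, with affine hull $H$. For all weights outside a relatively closed null subset of $(0,\infty)^m$, the following hold.*

(a) *$P_r\to M$ for all but finitely many $P_0\in H$.*

(b) *There is an integer $K$ such that, for every $P_0\in E^n$, either $P_K$ is a non-optimal vertex or $P_r\to M$.*

*Proof.* Regard the problem as a spanning problem in $H$. If it is regular, 2.3 gives (a). Since $P_1\in H$, it also gives (b), with $K$ one more than the greatest length of a chain in $H$. By 2.4, the regular weights form an open set. Each equation $|R_k|=w_k$ defines a null set, because $R_k$ does not involve $w_k$.

It remains to show that, for $j\ne k$, the weights admitting a connection from $j$ to $k$ form a null set. This set is Lebesgue measurable, being the projection of a Borel set of pairs (weights, sequence). Almost every choice of the $w_l$, $l\ne k$, is algebraically independent over the countable field $F$. Fix such a choice. By Fubini's theorem, it suffices to show that only countably many values $s=w_k$ admit a connection from $j$ to $k$.

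Suppose that uncountably many do, and put $A_j=0$. The vector $R_j$ is a constant vector plus $s$ times a unit vector. Hence $R_j^2=(s+\alpha)^2+\beta^2$ with $\alpha$ real and $\beta\ge0$. The function

$$\chi(s)=(s+\alpha)\bigl(1+\beta^2/(s+\alpha)^2\bigr)^{1/2}$$

maps the complement, in the sphere, of the segment joining $-\alpha\pm\beta\sqrt{-1}$ conformally onto the complement of $[-\beta,\beta]$. So the region $|\chi|>w_j$ is connected and contains $\infty$. By 2.1 and 2.3, it contains every $s\ne-\alpha$ that admits a connection from $j$ to $k$.

Choose the sign in $\mu=\pm w_j/\chi$ so that $\mu>0$ at uncountably many such $s$. Let $\Omega$ be a relatively compact connected open subset of the region that contains $\infty$ and uncountably many of these values. With $r_i=|A_i|$, conditions (i)–(iii) hold, and $\mu(\infty)=0$.

By 3.3, some $V_N$ has a point over $\infty$. Since $\varphi_\infty=0$, 3.2 gives a point of $V_{N+1}$ at which $s=\infty$, $\delta_{N+1}=0$ and $x_{N+1}=A_j$. Choose a local coordinate $\zeta$ there with $s=\zeta^{-a}$. The Laurent expansions of $x_{N+1},\dots,x_0$ and of their distances form a path from $A_j+O(\zeta)$ to $A_k$. This contradicts 4.1. ∎

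When the weights are prescribed, we must move the vertices instead. The obstruction is then found near a collinear configuration.

**4.3.** *Let $n\ge2$, $m\ge3$ and $j\ne k$. Let the weights be positive, with $\sum_i\pm w_i\ne0$ for every choice of signs. Let $\bar A_i=a_ie$, where $e$ is a real unit vector and the $a_i$ are distinct real numbers. Then arbitrarily near $\bar A$ there is a real configuration $A^1$ with the following property. For every complex configuration $A$ near $A^1$, no path leads to $A_k$ from a point sufficiently near $A_j$.*

*Proof.* For $z\in\mathbf C^m$ with at most one zero coordinate, let $\Theta(z)$ be the point of projective space with coordinates $\theta_i=w_i\prod_{l\ne i}z_l$. Let $\Theta_k(z)$ be defined in the same way with the index $k$ omitted throughout. Both maps are continuous. For a step with distances $d=(d_1,\dots,d_m)$, the coordinates of $\Theta(d)$ and of $\Theta_k(d)$ are proportional to the $w_i/d_i$.

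Let $\Gamma$ and $\Gamma_k$ be the images under $\Theta$ and $\Theta_k$ of all vectors with

$$z_l=\pm(X_1-a_lX_0),\qquad(X_0,X_1)\in\mathbf C^2\setminus\{0\},$$

the signs being arbitrary. Both sets are compact, and both contain the $j$-th coordinate point.

The forms $\sum\theta_i$ and $\sum a_i\theta_i$ have no common zero on $\Gamma$. This is clear at a coordinate point. At any other point we may take $\theta_i=w_i/z_i$, and then

$$X_1\sum\theta_i-X_0\sum a_i\theta_i=\sum\pm w_i\ne0 .$$

On $\Gamma_k$, the form $\sum_{i\ne k}(a_i-a_k)\theta_i$ has finitely many zeros. Indeed, for each choice of signs it becomes a homogeneous polynomial in $X_0,X_1$, which is nonzero where some $z_i$, $i\ne k$, vanishes. Choose real numbers $b_i$ so that $\sum_{i\ne k}(b_i-b_k)\theta_i$ vanishes at none of these zeros. Then choose compact neighborhoods $\mathcal N$ of $\Gamma$ and $\mathcal N_k$ of $\Gamma_k$ on which the respective pairs of forms still have no common zero.

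Call a step *confined* if $\Theta(d)\in\mathcal N$ and $\Theta_k(d)\in\mathcal N_k$. We claim that, for complex $A$ close enough to $\bar A$, a confined step can be followed only by a confined step. Represent $\Theta(d)$ by a unit vector $\theta$, and put $X_0=\sum\theta_i$ and $X_1=\sum a_i\theta_i$. The pair $(X_0,X_1)$ lies in a fixed compact set that excludes $0$. For the following step,

$$(X_0d_l')^2=\Big(\sum_i\theta_iA_i-X_0A_l\Big)^2=(X_1-a_lX_0)^2+o(1),$$

uniformly in $\theta$ as $A\to\bar A$. Thus $X_0d_l'=\pm(X_1-a_lX_0)+o(1)$. Since $X_0\ne0$ in any step, the claim follows from the continuity of $\Theta$ and $\Theta_k$.

Put $A_i^1=a_ie+\epsilon b_ie'$, where $e'$ is a real unit vector orthogonal to $e$ and $\epsilon>0$ is small. For $A=A^1$ we have

$$\sum_{i\ne k}\theta_i(A_i-A_k)\ne0\qquad\text{on }\mathcal N_k.$$

By compactness this remains true for complex $A$ near $A^1$. So no confined step ends at $A_k$. Finally, as $x\to A_j$, both $\Theta(d)$ and $\Theta_k(d)$ tend to the $j$-th coordinate point. Hence every step from a point sufficiently near $A_j$ is confined. ∎

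**4.4. Convergence Theorem for Prescribed Weights:** *Let $m>n\ge2$, and let the positive weights satisfy $\sum_i\pm w_i\ne0$ for every choice of signs. For all $(A_1,\dots,A_m)$ outside a closed null subset of $(E^n)^m$, we have $H=E^n$, and conclusions* (a) *and* (b) *of 4.2 hold.*

*Proof.* Almost every configuration is spanning. Each $|R_k|^2$ is a nonconstant analytic function on the connected set of configurations of distinct points, so $|R_k|=w_k$ defines a null set. As in 4.2, it suffices to show that the configurations with a connection from $j$ to $k$ form a null set. By translation we may keep $A_j=0$.

Suppose that the resulting measurable set $\mathcal C$ is not null. Choose $A^0\in\mathcal C$ such that every neighborhood of $A^0$ meets $\mathcal C$ in positive measure. Then $A^0$ lies in the open set

$$\mathcal O=\{A:\ A_j=0,\ \ A_i\ne0\text{ for }i\ne j,\ \ |R_j|>w_j\}.$$

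Let $e$ be the direction of $R_j$ at $A^0$. Rotate each $A_i$ toward $e$ until it has that direction. This does not decrease $R_j\cdot e$. Then alter the lengths to make them distinct. We have joined $A^0$, within $\mathcal O$, to a collinear configuration, and hence to a configuration $A^1$ as in 4.3, translated so that $A_j^1=0$. By polynomial approximation, we may take the joining curve to be a polynomial $A(s)$, $0\le s\le1$.

Consider the curves $A(s)+Y$, with $Y$ in a small ball about $0$ and $Y_j=0$. For each $s$ near $0$, the set of $Y$ with $A(s)+Y\in\mathcal C$ has positive measure. By Fubini's theorem, one of these curves lies in $\mathcal C$ for uncountably many $s\in[0,1]$. If the ball is small enough, this curve stays in $\mathcal O$ and its end point has the property in 4.3. Conditions (i)–(iii) hold for it when $\Omega$ is a thin complex neighborhood of $[0,1]$.

By 3.3, $U$ is open and dense in $\Omega$. Choose $s\in U$ close to $1$. We may avoid the countably many values over which, for some $N$, the values of $x_N,\dots,x_0$ fail to form a path. By 3.1 and 3.2, at this $s$ there are paths to $A_k$ from points arbitrarily near $A_j$. This contradicts 4.3. ∎

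The exceptional set in 4.2 cannot be dispensed with. This can be seen in the example that Kuhn [10, 3.5] used to exhibit a single bad point other than a vertex.

**4.5. Counterexample:** Take the vertices $(\pm1,0)$, $(\pm2,0)$, $(0,\pm1)$ with unit weights, so that $M=(0,0)$. Write $T(x,0)=(\tau(x),0)$. For $1<x<2$, the difference $\tau(x)-1$ has the sign of

$$\frac1{2-x}-\frac3{x+2}-\frac2{x+1}-\frac2{\sqrt{1+x^2}},$$

which is negative near $1$ and positive near $2$. Put $c_0=1$. Then $\tau-c_0$ changes sign at some $c_1\in(1,2)$, its zeros being isolated by 2.2. Inductively,

$$\tau(c_p)=c_{p-1}<c_p<2=\tau(2),$$

so $\tau-c_p$ changes sign at some $c_{p+1}\in(c_p,2)$. The points $(c_p,0)$ form an infinite chain. Thus both conclusions of 4.2 fail for these weights.

The example also shows that there is no uniform bound for the remaining weights. The second coordinate of $T(x,y)$ has the sign of $y$. So there are arbitrarily small rectangles about $(c_{p+1},0)$ on which each coordinate of $T-(c_p,0)$ has strictly opposite signs on the corresponding pair of sides. These signs survive small changes of the weights and of the target $(c_p,0)$. By the Poincaré–Miranda theorem, the changed target then has a preimage in the rectangle.

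Given $N$, choose such rectangles for $p=N-1,\dots,0$ in turn, each so small that all its points are allowable targets for the one chosen before it. It follows that all weights close enough to $(1,\dots,1)$ admit a chain of length $N$. Hence, for these six vertices, neither $K$ nor the number of bad points is bounded over the weights to which 4.2 applies.

#### References

[1] A. Beck and S. Sabach, "Weiszfeld's method: old and new results," *Journal of Optimization Theory and Applications* 164 (2015) 1–40.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[3] J. Brimberg, "The Fermat–Weber location problem revisited," *Mathematical Programming* 71 (1995) 71–76.

[4] J. Brimberg, "Further notes on convergence of the Weiszfeld algorithm," *Yugoslav Journal of Operations Research* 13 (2003) 199–206.

[5] G.T. Buzzard, S.L. Hruska and Yu. Ilyashenko, "Kupka–Smale theorem for polynomial automorphisms of $\mathbf C^2$ and persistence of heteroclinic intersections," *Inventiones Mathematicae* 161 (2005) 45–89.

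[6] L. Cánovas, R. Cañavate and A. Marín, "On the convergence of the Weiszfeld algorithm," *Mathematical Programming* 93 (2002) 327–330.

[7] R. Chandrasekaran and A. Tamir, "Open questions concerning Weiszfeld's algorithm for the Fermat–Weber location problem," *Mathematical Programming* 44 (1989) 293–295.

[8] A. Enciso and D. Peralta-Salas, "The finiteness conjecture for equilibria of electric fields generated by point charges of one sign," arXiv:2609.03965 (2026).

[9] A.J. Engler and A. Prestel, *Valued fields* (Springer, Berlin, 2005).

[10] H.W. Kuhn, "A note on Fermat's problem," *Mathematical Programming* 4 (1973) 98–107.

[11] Y. Vardi and C.-H. Zhang, "The multivariate $L_1$-median and associated data depth," *Proceedings of the National Academy of Sciences* 97 (2000) 1423–1426.

[12] E. Weiszfeld, "Sur le point pour lequel la somme des distances de $n$ points donnés est minimum," *Tôhoku Mathematical Journal* 43 (1937) 355–386.
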